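# Distributed Strategy Selection under Message Dropout: A Square-Summability Law for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with private strategy sets must maximize a normalized monotone submodular utility under a partition matroid constraint. Their network drops messages in a pattern that is fixed in advance but unknown to them. An agent can call the value oracle only on its own strategies and those of agents it has heard from. Call a link reliable if it delivers in every timeout window, and let $w$ be the largest number of agents none of which reaches another over reliable links. Greedy methods can fall to a fraction of order $1/w$ of the optimum. We determine, up to constant factors, all guarantees $r(w)$ that a randomized protocol can offer in expectation without knowing the pattern. For nonincreasing $r$, a fixed positive multiple of $r$ is attainable for all team sizes if and only if $\sum_w r(w)^2<\infty$. If links always fail in both directions, the borderline moves from $1/\sqrt{w\log w}$ to $1/\sqrt{w\log\log w}$. Thus, for $N$ agents, not knowing which links have failed costs a worst-case factor $\Theta(\sqrt{\log N})$ in general and $\Theta(\sqrt{\log\log N})$ for two-way failures. Our protocol takes polynomially many windows and oracle calls, and it keeps the ratio $1-1/e-\varepsilon$ when the reliable links are strongly connected. The converse allows unlimited messages and computation, and holds already for sensor coverage on a ring.

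## 1 Introduction

We ask how much utility a team can protect when its network loses messages. Each agent $i\in\mathcal A=\{1,\dots,N\}$ holds a private finite strategy set $\mathcal P_i$ and may use at most $\kappa_i$ of its elements, where $1\le\kappa_i\le|\mathcal P_i|$. The sets are disjoint, with union $\mathcal P$. Given a normalized, monotone, submodular utility $f:2^{\mathcal P}\to\mathbb R_{\ge0}$, the team has to solve

$$
\max_{\mathcal R\in\mathcal I}f(\mathcal R),\qquad 
\mathcal I=\{\mathcal R\subseteq\mathcal P:\ |\mathcal R\cap\mathcal P_i|\le\kappa_i\ \text{ for all }i\in\mathcal A\}. \tag{1}
$$

A typical instance is the placement of mobile sensors whose fields of view overlap.

Sequential greedy selection obtains half of the optimum of (1) [2]. Continuous greedy followed by rounding obtains $1-1/e$ [3], and distributed versions were developed by Robey et al. [4] and by Rezazadeh and Kia [1]. The latter combine maximum consensus with a rounding step that needs no communication. They assume a connected, lossless network and leave message dropout as an open question.

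Short outages can be repaired by retransmission. The difficulty lies in outages that last and split the team. Gharesifard and Smith [5] and Grimsman et al. [6] showed that greedy selection degrades in proportion to the number $w$ of isolated subteams. For example, let each of $w$ isolated agents choose between a private site worth $1$ and a common site worth slightly more. Sequential greedy sends everybody to the common site, and so does multilinear continuous greedy with exact gradients.

Randomization is a natural remedy. In a Bayesian model without communication, Fujii [7] showed that the best worst-case ratio for $N$ agents with correlated types is $\Theta(1/\sqrt N)$. This is the closest antecedent of the square root that appears below. There, however, the agents know how many of them act in isolation. After a network failure, an agent cannot tell whether its silent teammates form one subteam or a thousand. In a game-theoretic model, Hill, Collins and Brown [8] recently asked whether randomization can balance nominal and compromised performance. For log-linear learning, they found that every temperature selection scheme has games with arbitrarily poor compromised efficiency.

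In this paper we determine, up to constant factors, what one protocol can guarantee for all values of $w$ at once. We work in the value oracle model of Section 2.3. Theorems 3.1 and 4.1 show that a guarantee $r(w)$ is attainable up to a constant, for all team sizes, exactly when an explicit norm of $r$ is finite. The norm depends on how many subteams can be strung along one-way links. The main cases are as follows.

| Failures | Attainable for all $N$, up to a constant | Worst-case cost of not knowing the failures |
|---|---|---|
| Permanent and known | $1/\sqrt w$, and no better | none |
| Unknown, two-way | $1/\sqrt{w(\log\log 4w)^a}$ if and only if $a>1$ | $\Theta(\sqrt{\log\log N})$ |
| Unknown, arbitrary | $1/\sqrt{w(\log 2w)^a}$ if and only if $a>1$ | $\Theta(\sqrt{\log N})$ |

The same protocol keeps the ratio $1-1/e-\varepsilon$ when the reliable links are strongly connected. Our constants and polynomial bounds are large, so the improvement over $1/w$ is asymptotic.

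Several ingredients come from earlier work. The algorithm takes Frank–Wolfe steps [9] on a non-oblivious potential in the spirit of Filmus and Ward [10]. Their potential evaluates thinned solutions, whereas ours evaluates inflated ones. The rounding is that of [1, 3, 11]. In the converse, hiding a private item among shared ones follows Dobzinski, Nisan and Oren [12], and withholding it from later agents follows the triangular instance of Karp, Vazirani and Vazirani [13]. The new elements are the interleaving of many scales in one hard instance, and the potential that matches the resulting bound.

## 2 Preliminaries

### 2.1 Notation

Logarithms are to base two, and $\kappa=\sum_i\kappa_i\ge N$. Vectors are indexed by $\mathcal P$ and compared entrywise. The indicator of $\mathcal R$ is $\mathbf 1_{\mathcal R}$. For $\mathcal W\subseteq\mathcal A$, the vector $\mathbf y|_{\mathcal W}$ agrees with $\mathbf y$ on the strategies of $\mathcal W$ and is zero elsewhere. The local polytope of agent $i$ is

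$$
\mathcal M_i=\{\mathbf v\in[0,1]^{\mathcal P}:\ \mathbf v=\mathbf v|_{\{i\}},\ \|\mathbf v\|_1\le\kappa_i\}.
$$

We write $\mathrm{OPT}(\mathcal W)$ for the optimum of (1) when only the agents in $\mathcal W$ select, and $\mathrm{OPT}=\mathrm{OPT}(\mathcal A)$. We set $\mu=\max_p f(\{p\})\le\mathrm{OPT}$.

A *component* of a directed graph is a strongly connected component. A *chain* is a list of distinct components, each of which reaches the next. The *height* is the largest number of components in a chain. The *width* is the largest number of nodes none of which reaches another. By Dilworth's theorem [14], the components of a graph of width $w$ can be partitioned into $w$ chains. If all links are two-way, the height is one and the width is the number of components.

### 2.2 Submodular functions

Let $\Delta_f(p|\mathcal R)=f(\mathcal R\cup\{p\})-f(\mathcal R)$. Our assumptions say that $f(\emptyset)=0$ and that $\Delta_f(p|\mathcal R)$ is nonnegative and nonincreasing in $\mathcal R$.

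The multilinear extension $F(\mathbf x)$ is the expected utility of a set that contains each $p$ independently with probability $x_p$. We use its standard Poisson form

$$
G(\mathbf y)=\mathbb E f(\mathcal R_{\mathbf y}),\qquad \mathbf y\ge\mathbf 0,
$$

where $\mathcal R_{\mathbf y}$ contains each $p$ independently with probability $1-e^{-y_p}$. Appendix B proves the following standard properties.

**Lemma 2.1.** *We have $\partial_pG(\mathbf y)=\mathbb E\,\Delta_f(p|\mathcal R_{\mathbf y})\in[0,f(\{p\})]$. This derivative is nonincreasing in $\mathbf y$ and is $f(\{p\})$-Lipschitz for $\|\cdot\|_1$. Moreover, for $\mathbf y,\mathbf u\ge\mathbf 0$, $m\ge1$ and $\mathcal O\subseteq\mathcal P$,*

$$
\mathbf u\cdot\nabla G(\mathbf y+\mathbf u)\le G(\mathbf y+\mathbf u)-G(\mathbf y)\le\mathbf u\cdot\nabla G(\mathbf y), \tag{2}
$$

$$
G(m\mathbf y)\le mG(\mathbf y),\qquad f(\mathcal O)\le G(\mathbf y)+\mathbf 1_{\mathcal O}\cdot\nabla G(\mathbf y). \tag{3}
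$$

We also use randomized Pipage rounding [3, 11]. As observed in [1], each agent can run it alone.

**Lemma 2.2 (Local rounding).** *Let $\mathbf x=\sum_i\mathbf x_i$ with $\mathbf x_i\in\mathcal M_i$. Let each agent raise entries of $\mathbf x_i$ within $\mathcal M_i$ until they sum to $\kappa_i$, and then apply randomized Pipage rounding independently. The resulting set $\bar{\mathcal R}\in\mathcal I$ satisfies $\mathbb Ef(\bar{\mathcal R})\ge F(\mathbf x)\ge G(\mathbf x)$.*

The last inequality holds because $1-e^{-x}\le x$ and $F$ is monotone.

### 2.3 Message dropout

The agents know $N$, $\kappa$ and their own labels. They broadcast in synchronous rounds and select their strategies after a fixed number of rounds. An agent may evaluate $f$ only on sets of strategies that belong to itself or to agents from which a sequence of delivered messages has reached it.

A *pattern* specifies which directed links deliver in each round. It is arbitrary, but fixed before the agents toss their coins. Physically absent links never deliver. A pattern is *permanent* if the same links deliver in all rounds. It is *symmetric* if opposite links always deliver together.

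The run is divided into windows of $\tau$ rounds, where the timeout $\tau$ is a design parameter. A link is *reliable* if it delivers at least once in every window. Nothing is assumed about the other links. The width and height of a pattern are those of its graph of reliable links.

A *profile* is a function $r:\{1,2,\dots\}\to[0,1]$. For $h\in\{1,2,\dots,\infty\}$, a protocol *attains $r$ at height $h$* if its output satisfies

$$
\mathbb Ef(\bar{\mathcal R})\ge r(w)\,\mathrm{OPT}
$$

for every instance and every pattern of height at most $h$, where $w$ is the width of the pattern.

To measure a profile, define for $k\ge1$ and $j\ge0$

$$
b_k=\max_{2^{k-1}\le w<2^k}w\,r(w)^2,\qquad \mathcal J_j=\{k:\ 2^j\le k<2^{j+1}\}.
$$

Let $\mathrm{top}_h$ denote the sum of the $h$ largest entries of a list, or of all entries if there are fewer. The norm that governs the problem is

$$
\|r\|_h^2=\sum_{j\ge0}\mathrm{top}_h\,(b_k:\ k\in\mathcal J_j). \tag{4}
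$$

## 3 Decentralized strategy selection under dropout

The basic idea is that each agent plans as if every strategy it knows to be in use, its own included, were used $m$ times more heavily. This makes it spread its probability over several alternatives.

Let $\mathcal K_i$ be the set of agents that reach $i$, including $i$. Suppose each $\mathbf x_i$ maximizes $\mathbf v\cdot\nabla G(m\mathbf x|_{\mathcal K_i})$ over $\mathcal M_i$. Partition the team into $w$ chains $\mathcal C$. Then (2) and (3) give

$$
\mathrm{OPT}\le mG(\mathbf x)+\sum_i\mathbf x_i\cdot\nabla G(m\mathbf x|_{\mathcal K_i})
\le mG(\mathbf x)+\frac1m\sum_{\mathcal C}G(m\mathbf x|_{\mathcal C})
\le\Big(m+\frac wm+1\Big)G(\mathbf x).
$$

If $w$ were known, $m=\sqrt w$ would give the ratio $1/(2\sqrt w+1)$. Since it is not, many values of $m$ have to share one budget.

### 3.1 A multi-scale gradient condition

Fix $h$ and a profile with $\|r\|_h\le1$. For each integer $1\le k\le\log N+1$, let $m_k$ be the largest power of two such that

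$$
m_k^2\,b_k\le2^k\qquad\text{and}\qquad m_k\le2^{2k/3}. \tag{5}
$$

Since $b_k\le1$, we have $m_k\ge1$.

Split these indices in each $\mathcal J_j$ according to whether $k<\frac32 2^j$, and call the nonempty parts *bands*. Any two indices $k,k'$ in one band satisfy $k'\le\frac32k$. For a band $\mathcal B$, define its scales, weights and budget share by

$$
\mathcal S_{\mathcal B}=\{m_k:k\in\mathcal B\},\qquad
\beta_{\mathcal B}(m)=\max_{k\in\mathcal B:\,m_k=m}\frac{2^k}{m^2},\qquad
q_{\mathcal B}=\frac1{24}\,\mathrm{top}_h\big(\beta_{\mathcal B}(m):m\in\mathcal S_{\mathcal B}\big).
$$

The next two statements are proved in Appendix A.

**Lemma 3.1.** *We have $\sum_{\mathcal B}q_{\mathcal B}\le1$. If $2^{k-1}\le w<2^k$, then $r(w)\le\sqrt2/m_k$.*

Each agent keeps one vector $\mathbf y_i^{\mathcal B}\in\mathcal M_i$ per band. Write

$$
\mathbf y^{\mathcal B}=\sum_i\mathbf y_i^{\mathcal B},\qquad
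\mathbf x=\sum_{\mathcal B}q_{\mathcal B}\,\mathbf y^{\mathcal B},\qquad
\Phi_{\mathcal B}(\mathbf y)=\sum_{m\in\mathcal S_{\mathcal B}}\beta_{\mathcal B}(m)\,G(mq_{\mathcal B}\mathbf y),
$$

and set $\eta=1/(2400N)$.

**Proposition 3.1.** *For each agent $i$, let $\mathcal K_i$ be any set that contains $i$ and all agents with a reliable path to $i$. Suppose that, for every agent and band,*

$$
(\mathbf v-\mathbf y_i^{\mathcal B})\cdot\nabla\Phi_{\mathcal B}(\mathbf y^{\mathcal B}|_{\mathcal K_i})\le\eta\mu\qquad\text{for all }\mathbf v\in\mathcal M_i. \tag{6}
$$

*If $\mathcal W$ is the union of $w$ disjoint chains of the reliable graph, each with at most $h$ components, then*

$$
G(\mathbf x)\ge\frac{r(w)}{139}\,\mathrm{OPT}(\mathcal W).
$$

### 3.2 An implementation over unreliable links

The agents communicate in *frames* of $N$ windows. At the start of a frame, each agent resets its table to contain only its own current record. During each window it repeatedly broadcasts the table it held when that window began. At the end of the window it permanently discards every incoming link that stayed silent, and merges the tables received over the remaining links.

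Let $\mathcal K_i$ be the set of agents whose records $i$ holds at the end of the frame. Reliable links are never discarded, so $\mathcal K_i$ always meets the requirement of Proposition 3.1. Records list only the nonzero entries of vectors.

Fix $0<\varepsilon\le1/2$ and set

$$
L=4N,\quad \gamma=\frac{\eta}{16L\kappa^2},\quad Z=\frac{8L\kappa}{\gamma\eta},\quad T_1=4N^3Z,\quad T_0=\Big\lceil\frac{2\kappa^2}{\varepsilon}\Big\rceil,\quad \delta=\frac{\min\{\eta/L,\varepsilon\}}{8\kappa}.
$$

Here $Z$ is an integer of order $N^4\kappa^3$.

> **Algorithm 1** (agent $i$). All vectors start at zero.
>
> 1. **Hedging.** For frames $s=1,\dots,T_1$:
>    - Circulate the vectors $\mathbf y_i^{\mathcal B}$ and the number $\max_{p\in\mathcal P_i}f(\{p\})$. Let $\mu_i$ be the largest such number in the resulting table.
>    - Store $\mathbf x_i(s)=\sum_{\mathcal B}q_{\mathcal B}\mathbf y_i^{\mathcal B}$.
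>    - Skip every band for which both $\mathcal K_i$ and $\mathbf y^{\mathcal B}|_{\mathcal K_i}$ are as in the previous frame.
>    - For every other band, compute an estimate $\mathbf g$ of $\nabla\Phi_{\mathcal B}(\mathbf y^{\mathcal B}|_{\mathcal K_i})$ on $\mathcal P_i$. Let $\mathbf v$ be the indicator of its $\kappa_i$ largest entries. If $(\mathbf v-\mathbf y_i^{\mathcal B})\cdot\mathbf g>\eta\mu_i/2$, *move*: replace $\mathbf y_i^{\mathcal B}$ by $(1-\gamma)\mathbf y_i^{\mathcal B}+\gamma\mathbf v$.
> 2. **Averaging.** Set $\bar{\mathbf x}_i=T_1^{-1}\sum_s\mathbf x_i(s)$.
> 3. **Continuous greedy.** In each of $T_0$ frames, circulate $\mathbf x_i^{\rm g}$ and estimate $\nabla G(\mathbf x^{\rm g}|_{\mathcal K_i})$ on $\mathcal P_i$. Add $1/T_0$ to the $\kappa_i$ entries of $\mathbf x_i^{\rm g}$ with the largest estimates.
> 4. **Confirmation.** In one more frame, circulate a bit saying whether $\mathcal K_i=\mathcal A$ throughout step 3. The agent is *confirmed* if it collects $N$ affirmative bits.
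> 5. **Rounding.** Apply Lemma 2.2 to $\mathbf x_i^{\rm g}$ if confirmed, and to $(\mathbf x_i^{\rm g}+\bar{\mathbf x}_i)/2$ otherwise.

A vector without a subscript denotes the sum over all agents. All local vectors stay in $\mathcal M_i$, by convexity and Lemma 3.1.

Derivatives of $G$ are estimated by sample means, and those of $\Phi_{\mathcal B}$ by the corresponding weighted sums. Let $\mathcal E$ be the event that every estimate of a derivative $\partial_pG$ has error at most $\delta f(\{p\})$. Lemma B.1 gives $\mathbb P(\mathcal E)\ge1-\varepsilon/2$ with polynomially many samples.

The following lemmas, proved in Appendix A, describe the two iterative steps.

**Lemma 3.2.** *On $\mathcal E$, for every pattern, the vectors circulated in at least half of the frames of step 1 satisfy (6).*

**Lemma 3.3.** *On $\mathcal E$, if $\mathcal K_i=\mathcal A$ for every agent throughout step 3, then $G(\mathbf x^{\rm g})\ge(1-1/e)(1-\varepsilon/2)\,\mathrm{OPT}$.*

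**Theorem 3.1 (Guarantee of Algorithm 1).** *Let $\|r\|_h\le1$ and $0<\varepsilon\le1/2$. Algorithm 1 takes $O\big((N^8\kappa^3+N\kappa^2/\varepsilon)\tau\big)$ rounds, and agent $i$ makes $\mathrm{poly}(|\mathcal P_i|,\kappa,1/\varepsilon)$ oracle calls. For every instance and pattern, its output satisfies the following.*

*(a) If $\mathcal W$ is a union of $w$ disjoint chains of the reliable graph, each with at most $h$ components, then*

$$
\mathbb Ef(\bar{\mathcal R})\ge\frac{r(w)}{1500}\,\mathrm{OPT}(\mathcal W).
$$

*In particular, the algorithm attains $r/1500$ at height $h$.*

*(b) If the reliable graph is strongly connected, then $\mathbb Ef(\bar{\mathcal R})\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$.*

**Proof.** There are $T_1+T_0+1$ frames of $N\tau$ rounds, and Lemma B.1 bounds the oracle calls.

Assume $\mathcal E$, and let $\hat{\mathbf x}$ be the vector rounded in step 5. Monotonicity and (2) give

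$$
G(\mathbf x(s))\le G(\bar{\mathbf x})+\mathbf x(s)\cdot\nabla G(\bar{\mathbf x}),\qquad \bar{\mathbf x}\cdot\nabla G(\bar{\mathbf x})\le G(\bar{\mathbf x}).
$$

Hence the average of $G(\mathbf x(s))$ is at most $2G(\bar{\mathbf x})$. Lemma 3.2 and Proposition 3.1 then yield $G(\bar{\mathbf x})\ge r(w)\mathrm{OPT}(\mathcal W)/556$.

If no agent is confirmed, then $\hat{\mathbf x}\ge\bar{\mathbf x}/2$, so (3) gives $G(\hat{\mathbf x})\ge r(w)\mathrm{OPT}(\mathcal W)/1112$. If some agent is confirmed, Lemma 3.3 applies and $\hat{\mathbf x}\ge\mathbf x^{\rm g}/2$, so $G(\hat{\mathbf x})\ge\mathrm{OPT}/5$. Lemma 2.2 and $\mathbb P(\mathcal E)\ge3/4$ prove the inequality in (a). Dilworth's theorem allows the choice $\mathcal W=\mathcal A$.

In case (b) every agent is confirmed, so the expected utility is at least $(1-1/e)(1-\varepsilon/2)^2\,\mathrm{OPT}$. ∎

**Remark 3.1 (Mild failures).** Part (a) holds for all choices of $\mathcal W$ at once. The team therefore secures a fraction $r(1)/1500$ of the optimum of its best component, however many agents are cut off.

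Independent losses are covered by part (b). Suppose each link of a connected two-way network delivers independently in each round with probability at least $p_0$. The number of windows does not depend on $\tau$. By a union bound, a timeout $\tau=O(p_0^{-1}\log(\kappa/\varepsilon))$ makes all these links reliable with probability at least $1-\varepsilon$.

## 4 A worst-case sensor placement example

We now show that the norm (4) cannot be avoided. The agents lie on a ring, each places one sensor, and the utility is the total weight of the covered terrain.

**Terrain.** A *design* consists of an integer $J\ge1$, finitely many indices $j\ge0$, and for each $j$ a list of at most $J$ powers of two

$$
d_{j,1}>d_{j,2}>\dots\ge2 .
$$

The terrain $\Omega$ has one unit segment $\Omega_{j,a}$ for each $j$ and each $a\in\{1,\dots,J\}$. This segment carries weight $2^j$, spread uniformly.

**Convoys.** A *convoy* is a run of $2J-1$ consecutive agents among which only the forward links work. For each triple $(j,a,l)$, divide $\Omega_{j,a}$ into $d_{j,l}$ equal cells and *mark* one cell uniformly at random. Marks are independent across triples and convoys.

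The agent in position $a+l-1$ of the convoy has one strategy of *type* $(j,a,l)$ for each of these cells. The strategy covers its cell, minus the marked cells of the types $(j,a,l')$ with $l'<l$. Strategies are labeled by owner, type and cell number. Every agent also has an idle strategy that covers nothing.

Each segment is thus offered to successive agents at coarser and coarser resolutions. An agent generally faces several resolutions, on different segments, and can use only one.

**Scenarios.** In scenario $(w,j,l)$, place $w-1$ convoys one after another, starting at a uniformly random position of the ring. The remaining agents have only the idle strategy and form an arc with two-way links. All other links fail permanently. If the arc is nonempty, this pattern has width $w$ and height $2J-1$. It is symmetric when $J=1$.

There is one common copy of $\Omega$, and one private copy for each convoy. Whatever a convoy covers inside its marked cells of types $(j,1,l),\dots,(j,J,l)$ is counted in its private copy. Everything else that it covers is counted in the common copy. The utility is the total covered weight over all copies, which is a finite weighted coverage function.

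A convoy cannot tell which scenario it is in, so it must divide its effort among the resolutions. The next lemma quantifies the consequence. All results of this section are proved in Appendix A.

**Lemma 4.1.** *For every protocol and design there are numbers $Q_{j,l}\ge0$, with $\sum_{j,l}Q_{j,l}\le4$, that have the following property. Suppose $w\ge2$, $(w-1)(2J-1)<N$, and*

$$
d_{j',l'}\ge2^{j'-j}w\qquad\text{for all }j'>j\text{ and all }l'. \tag{7}
$$

*If the protocol has ratio at least $\rho$ on every instance of scenario $(w,j,l)$, then*

$$
\rho\le\frac{16\,d_{j,l}}{w}+\frac{2Q_{j,l}}{d_{j,l}}. \tag{8}
$$

Fitting the design to a given profile yields the converse of Theorem 3.1.

**Theorem 4.1 (Necessity).** *There is a universal constant $C$ such that, if a protocol for $N$ agents attains $r$ at height $h$, then*

$$
\big\|\,r\cdot\mathbf 1_{\{w\le\sqrt N\}}\big\|_h\le C .
$$

*This holds even with shared randomness, unlimited message sizes and computation, and any number of rounds. It suffices that the guarantee holds for weighted coverage functions, budgets $\kappa_i=1$, and permanent patterns on a known ring. For $h=1$, symmetric patterns suffice.*

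Call $r$ *attainable up to a constant* on a class of patterns if there is $c>0$ such that, for every $N$, some protocol guarantees $c\,r(w)$ on that class.

**Corollary 4.1 (Degradation laws).**

*(a) A nonincreasing profile is attainable up to a constant on all patterns if and only if*

$$
\sum_{w\ge1}r(w)^2<\infty .
$$

*(b) A profile is attainable up to a constant on all symmetric patterns if and only if*

$$
\sum_{j\ge0}\max\big\{w\,r(w)^2:\ 2^{2^j}\le 2w<2^{2^{j+1}}\big\}<\infty .
$$

For a permanent pattern $\mathcal D$, let $\rho^\star(\mathcal D)$ be the supremum of the ratios of protocols designed for $\mathcal D$. Let $\Pi(N,h)$ be the infimum of the factors $\Pi$ for which a single protocol guarantees $\rho^\star(\mathcal D)/\Pi$ on all permanent patterns of height at most $h$.

**Corollary 4.2 (Cost of not knowing the failures).** *Every permanent pattern of width $w$ has $\rho^\star(\mathcal D)=\Theta(1/\sqrt w)$. For $N\ge4$ and $\bar h=\min\{h,\log N\}$,*

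$$
\Pi(N,h)=\Theta\Big(\sqrt{\bar h\,\log\big(2(\log N)/\bar h\big)}\Big),
$$

*with universal implied constants. In particular, the cost is $\Theta(\sqrt{\log N})$ over all permanent patterns and $\Theta(\sqrt{\log\log N})$ over symmetric ones.*

## 5 Conclusion

We characterized, up to constant factors, how distributed submodular strategy selection can degrade with the width of an unknown dropout pattern. In the value oracle model, the attainable nonincreasing guarantees are exactly the square-summable ones. Two-way failures impose a weaker condition, and the norm (4) interpolates between the two cases. One protocol provides this protection together with the nominal ratio $1-1/e-\varepsilon$. The sharp constants, the smallest number of rounds, and the dependence on the curvature of $f$ remain open.

## Appendix A: Proofs of the results in Sections 3 and 4

**Proof of Lemma 3.1.** By maximality, $2m_k$ violates one of the conditions in (5). Therefore

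$$
2^k/m_k^2\le4b_k+4\cdot2^{-k/3}.
$$

Distinct scales of a band come from distinct indices, and each $\mathcal J_j$ contains at most two bands. Since $\sum_{k\ge1}2^{-k/3}<4$, we get

$$
24\sum_{\mathcal B}q_{\mathcal B}\le8\|r\|_h^2+16\le24.
$$

For the second claim, $r(w)^2\le b_k/2^{k-1}\le2/m_k^2$. ∎

**Proof of Proposition 3.1.** Choose $k$ with $2^{k-1}\le w<2^k$. We work in the band containing $k$ and omit the band from the notation. Put $V=G(\mathbf x)$, and let $\bar m$ be the largest scale of the band. By (5) and the definition of a band, $\bar m\le2^k$.

Let $\mathcal O$ be optimal for $\mathcal W$. We sum (6) over $i\in\mathcal W$ with $\mathbf v=\mathbf 1_{\mathcal O\cap\mathcal P_i}$, and bound the two resulting sums.

*The optimal strategies.* Gradients are nonnegative and nonincreasing, so we may keep only the scale $m_k$ and replace $\mathbf y|_{\mathcal K_i}$ by $\mathbf y$. Using $\beta(m_k)\ge2^k/m_k^2$, then (3) and $q\mathbf y\le\mathbf x$, we obtain

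$$
\sum_{i\in\mathcal W}\mathbf 1_{\mathcal O\cap\mathcal P_i}\cdot\nabla\Phi(\mathbf y|_{\mathcal K_i})
\ge\frac{2^kq}{m_k}\,\mathbf 1_{\mathcal O}\cdot\nabla G(m_kq\mathbf y)
\ge\frac{2^kq}{m_k}\big(f(\mathcal O)-m_kV\big). \tag{9}
$$

*The current strategies along one chain.* Let the chain have components $\mathcal C_1,\dots,\mathcal C_\nu$, where $\nu\le h$. Define

$$
\mathbf u_a=q\mathbf y|_{\mathcal C_a},\qquad \mathbf U_a=\mathbf u_1+\dots+\mathbf u_a,\qquad
A_{a,m}=m\,\mathbf u_a\cdot\nabla G(m\mathbf U_a),\qquad H=G(\bar m\mathbf U_\nu).
$$

Every $i\in\mathcal C_a$ has $q\mathbf y|_{\mathcal K_i}\ge\mathbf U_a$. The chain therefore contributes at most $\sum_m\beta(m)\sum_aA_{a,m}$ to $\sum_i\mathbf y_i\cdot\nabla\Phi(\mathbf y|_{\mathcal K_i})$.

The array $A$ telescopes in both directions. For a fixed scale, (2) gives

$$
\sum_aA_{a,m}\le\sum_a\big(G(m\mathbf U_a)-G(m\mathbf U_{a-1})\big)\le H.
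$$

For a fixed component, it gives

$$
A_{a,m}\le m\,\mathbf u_a\cdot\nabla G(m\mathbf u_a)\le2\big(G(m\mathbf u_a)-G(m\mathbf u_a/2)\big).
$$

The scales are distinct powers of two, so $\sum_mA_{a,m}\le2H$.

Thus the numbers $\sum_aA_{a,m}$ lie in $[0,H]$ and have sum at most $2\nu H$. Since $\nu\le h$, their $\beta$-weighted sum is at most $2H\,\mathrm{top}_h(\beta)=48qH$.

*Summing over chains.* Monotonicity and (2) give

$$
H\le G(\mathbf x+\bar m\mathbf U_\nu)\le V+\bar m\,\mathbf U_\nu\cdot\nabla G(\mathbf x).
$$

The vectors $\mathbf U_\nu$ of the $w$ disjoint chains sum to at most $\mathbf x$, and $\mathbf x\cdot\nabla G(\mathbf x)\le V$. The values $H$ therefore sum to at most $(w+\bar m)V\le2^{k+1}V$. Consequently

$$
\sum_{i\in\mathcal W}\mathbf y_i\cdot\nabla\Phi(\mathbf y|_{\mathcal K_i})\le96\cdot2^kqV. \tag{10}
$$

*Combining the bounds.* We have $2^kq\ge4^k/(24m_k^2)\ge1/24$ and $N\eta=1/2400$. Hence (6), (9) and (10) imply

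$$
\mathrm{OPT}(\mathcal W)\le m_k\big(97V+\mu/100\big). \tag{11}
$$

Apply (11) to the single component that owns a strategy of value $\mu$. There $w=k=m_k=1$, and we find $\mu\le100V$. Substituting back gives $\mathrm{OPT}(\mathcal W)\le98\,m_kV$ in general. Lemma 3.1 and $98\sqrt2<139$ finish the proof. ∎

**Proof of Lemma 3.2.** In every band,

$$
\sum_m\beta(m)m\le\sum_m\beta(m)m^2\le\sum_{k\le\log N+1}2^k\le L,
$$

and $q\le1$. By Lemma 2.1, $\partial_p\Phi$ lies in $[0,Lf(\{p\})]$ and is $Lf(\{p\})$-Lipschitz.

On $\mathcal E$, agent $i$ estimates each $\partial_p\Phi$ within $\eta\mu_i/(8\kappa)$. It therefore estimates the left side of (6) within $\eta\mu_i/4$, for all $\mathbf v\in\mathcal M_i$. If it tests a band and does not move, (6) holds. If it moves, the true directional derivative is at least $\eta\mu_i/4$.

A move changes the agent's own entries. If the agent skips a band, its latest test thus used the same data and caused no move, so (6) holds again. It remains to count the frames in which some agent moves.

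At most $N(N-1)$ frames contain the discarding of a link. The other frames form at most $N^2$ stretches of consecutive frames. Within a stretch the graph of retained links is fixed, and each retained link delivers in every window. Hence $\mathcal K_i$ is exactly the set of agents that reach $i$ in this graph.

Fix a stretch and a band, and list the components of the retained graph in topological order. We claim that the first $a$ components do not move after the first $aZ$ frames of the stretch.

Assume this for $a-1$, and consider the frames after the first $(a-1)Z$. All agents of component $a$ have the same set $\mathcal K$ and the same value $\mu'=\mu_i$. They are the only agents of $\mathcal K$ that can still move. If $\mu'=0$, none does. Otherwise, a frame with a move changes $\mathbf y|_{\mathcal K}$ by $\gamma\mathbf u$, where $\|\mathbf u\|_1\le2\kappa$. It raises $\Phi(\mathbf y|_{\mathcal K})$ by at least

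$$
\frac{\gamma\eta\mu'}4-\frac{\gamma^2}{2}L\mu'(2\kappa)^2=\frac{\gamma\eta\mu'}8 .
$$

Since $0\le\Phi(\mathbf y|_{\mathcal K})\le L\kappa\mu'$, there are at most $Z$ such frames. After one frame without a move, the data of the component stop changing, and it skips the band for the rest of the stretch. This proves the claim.

Thus, in all bands, moves occur only in the first $NZ$ frames of a stretch. In total at most $N^2+N^3Z\le T_1/2$ frames contain a move. ∎

**Proof of Lemma 3.3.** Let $\mathbf v/T_0$ be the joint increment in a frame. Since $\mathbf v$ maximizes the estimated linear gain, (3) gives

$$
\mathbf v\cdot\nabla G(\mathbf x^{\rm g})\ge\mathrm{OPT}-G(\mathbf x^{\rm g})-\varepsilon\mu/4
$$

on $\mathcal E$. By the Lipschitz bound, the second-order loss is at most $\kappa^2\mu/(2T_0^2)\le\varepsilon\mu/(4T_0)$. Each frame therefore raises $G$ by at least

$$
\big((1-\varepsilon/2)\mathrm{OPT}-G(\mathbf x^{\rm g})\big)/T_0.
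$$

Iterating and using $(1-1/T_0)^{T_0}\le1/e$ gives the claim. ∎

**Proof of Lemma 4.1.** For a single convoy, each point of $\Omega$ is counted in exactly one copy. The restriction of $f$ to its strategies is therefore the weight covered in $\Omega$, whatever the scenario. No outside message enters the convoy.

It follows that the choice of its $t$-th agent depends only on the convoy's starting position, the protocol's coins, and the marks of the types $(j,a,l)$ with $a+l-1<t$. The starting position of each convoy is uniform on the ring. Its choices therefore have the same distribution in every scenario.

Let $\pi_{j,l}$ be the average over $a$ of the probability that the convoy uses a strategy of type $(j,a,l)$. The convoy has $2J-1$ agents, so $\sum_{j,l}\pi_{j,l}\le2$. Define

$$
Q_{j,l}=\sum_{l'\le l}\pi_{j,l'}\,\frac{d_{j,l}}{d_{j,l'}} .
$$

For each $j$, the $d_{j,l}$ are decreasing powers of two. Hence $\sum Q_{j,l}\le2\sum\pi_{j,l}\le4$.

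Now fix scenario $(w,j,l)$ and write $u=w-1$, $d=d_{j,l}$ and $z=2^j$.

*The optimum.* In each convoy and for each $a$, select the strategy of type $(j,a,l)$ that belongs to the marked cell. These strategies have different owners and cover disjoint private sets. A given point is removed by a finer mark with probability at most $\sum_{l'<l}1/d_{j,l'}\le1/2$. Thus

$$
\mathbb E\,\mathrm{OPT}\ge\frac{uJz}{2d}. \tag{12}
$$

*The protocol.* We bound three contributions to its utility.

1. In the common copy, the segments with index $j'\le j$ have total weight at most $2Jz$.
2. By (7), a strategy with index $j'>j$ covers weight at most $z/w$. There are fewer than $2Ju$ convoy agents, so these strategies contribute at most $2Jz$.
3. A marked cell of type $(j,a,l)$ can be covered privately only by the convoy's own strategies of types $(j,a,l')$ with $l'\le l$. Their owners occupy positions at most $a+l-1$, so their choices are independent of this mark. Such a strategy covers weight at most $z/d_{j,l'}$, and each of its points lies in the marked cell with probability $1/d$.

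Summing the third contribution over types, segments and convoys gives

$$
\mathbb Ef(\bar{\mathcal R})\le4Jz+\frac{uJz\,Q_{j,l}}{d^2}. \tag{13}
$$

The guarantee implies $\mathbb Ef(\bar{\mathcal R})\ge\rho\,\mathbb E\,\mathrm{OPT}$. Comparing (12) with (13) and using $u\ge w/2$ proves (8). ∎

**Proof of Theorem 4.1.** Set $r$ to zero beyond $\sqrt N$. In each $\mathcal J_j$, keep the at most $h$ indices that contribute a positive term to (4). We must bound the sum of their values $b_k$.

For a kept index, choose $w_k$ attaining $b_k$. Let $d_k$ be the number of the form $2^n$, $n\in\mathbb Z$, such that $32d_k\le w_kr(w_k)<64d_k$. Since $b_k=(w_kr(w_k))^2/w_k$,

$$
2^{10-k}d_k^2\le b_k\le2^{13-k}d_k^2. \tag{14}
$$

The indices with $d_k<2^{k/4}$ contribute at most $\sum_k2^{13-k/2}=O(1)$, so we discard them. Every remaining index has $d_k\ge2$ and $w_k\ge64$. In particular, it lies in some $\mathcal J_j$ with $j\ge2$.

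Partition the remaining indices into at most eight families. In each family, all group indices $j$ agree modulo $4$, and each $\mathcal J_j$ supplies at most $\lceil h/2\rceil$ members. It suffices to treat one nonempty family.

Form a design whose list for $j$ consists of the distinct values $d_k$ with $k\in\mathcal J_j$ in the family. Let $J$ be the length of the longest list. Then $2J-1\le h$, so all its scenarios have admissible height. Also,

$$
2J-1\le2^J\le\max_kd_k\le\sqrt N,
$$

so $(w_k-1)(2J-1)<N$.

To check (7), take members $k\in\mathcal J_j$ and $k'\in\mathcal J_{j'}$ with $j'>j$. Then $j'\ge j+4$ and $j\ge2$, which gives

$$
\log\big(2^{j'-j}w_k\big)\le(j'-j)+2^{j+1}\le2^{j'-2}\le k'/4\le\log d_{k'}.
$$

We may now apply Lemma 4.1 to scenario $(w_k,j,l)$, where $d_{j,l}=d_k$. The first term of (8) is at most $r(w_k)/2$, so $r(w_k)\le4Q_{j,l}/d_k$. Multiplying by $w_kr(w_k)<64d_k$ yields

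$$
b_k\le256\,Q_{j,l}.
$$

Several indices may share one pair $(j,l)$. By (14), their values $b_k$ sum to at most $16$ times the value at the smallest such index. The family therefore contributes at most $16\cdot256\sum Q_{j,l}\le2^{14}$.

Finally, $h=1$ forces $J=1$, and then all patterns used are symmetric. ∎

**Proof of Corollary 4.1.** If $\|r\|_h$ is finite, Theorem 3.1 applies after scaling. Conversely, if $cr$ is attained for every $N$, letting $N\to\infty$ in Theorem 4.1 gives $c\|r\|_h\le C$. Part (b) is the case $h=1$.

For (a), take $h=\infty$, so that $\|r\|_h^2=\sum_kb_k\ge\sum_wr(w)^2$. If $r$ is nonincreasing, then

$$
w\,r(w)^2\le2\sum_{w/2<v\le w}r(v)^2.
$$

This gives $\sum_kb_k\le4\sum_wr(w)^2$. ∎

**Proof of Corollary 4.2.** The profile that equals $w^{-1/2}$ at one width $w$ and zero elsewhere has norm one. Theorem 3.1 gives $\rho^\star(\mathcal D)\ge1/(1500\sqrt w)$.

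For the reverse bound, choose $w$ mutually unreachable agents and make all others idle. Give each chosen agent $d=\lceil\sqrt w\rceil$ sites of unit weight. One of them, selected uniformly and independently for each agent, is private. The others belong to a common set of $d$ sites. No chosen agent has any information about which of its sites is private. The expected utility is thus at most $d+w/d\le3\sqrt w$, whereas $\mathrm{OPT}=w$.

Now consider the profile $w^{-1/2}\mathbf 1_{\{w\le X\}}$. Its squared norm is

$$
\sum_j\min\big\{h,\ |\mathcal J_j\cap[1,\log X+1]|\big\}.
$$

Take $X=N$ or $X=\sqrt N$. The groups with $2^j\le\bar h$ contribute $\Theta(\bar h)$ in total. Each later complete group contributes $\Theta(\bar h)$, and the last partial group contributes $O(\bar h)$. The sum is therefore $\Theta\big(\bar h\log(2(\log N)/\bar h)\big)$ in both cases. Theorem 3.1 with $X=N$ and Theorem 4.1 with $X=\sqrt N$ give the matching bounds. ∎

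## Appendix B: Auxiliary results

**Proof of Lemma 2.1.** Condition on all elements other than $p$ and differentiate. This gives

$$
\partial_pG(\mathbf y)=e^{-y_p}\,\mathbb E\,\Delta_f(p|\mathcal R_{\mathbf y}\setminus\{p\})=\mathbb E\,\Delta_f(p|\mathcal R_{\mathbf y}).
$$

Couple all the sets $\mathcal R_{\mathbf y}$ by using one uniform random variable per element. The sets then increase with $\mathbf y$, and $\mathbb P(\mathcal R_{\mathbf y}\ne\mathcal R_{\mathbf y'})\le\|\mathbf y-\mathbf y'\|_1$. Since $\Delta_f(p|\cdot)$ is nonincreasing with values in $[0,f(\{p\})]$, the claims about the derivative follow.

Integrating the gradient along the segment from $\mathbf y$ to $\mathbf y+\mathbf u$ gives (2). The function $t\mapsto G(t\mathbf y)$ is concave and vanishes at zero, which gives the first part of (3). For the second, take expectations in

$$
f(\mathcal O)\le f(\mathcal R_{\mathbf y})+\sum_{p\in\mathcal O}\Delta_f(p|\mathcal R_{\mathbf y}).\qquad∎
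$$

**Lemma B.1 (Sampling).** *Let $n_i=(NT_1+T_0)|\mathcal P_i|$. If agent $i$ uses*

$$
\Big\lceil\frac1{2\delta^2}\ln\frac{4Nn_i}{\varepsilon}\Big\rceil
$$

*fresh samples for each estimate, then $\mathbb P(\mathcal E)\ge1-\varepsilon/2$.*

**Proof.** There are at most $N$ pairs consisting of a band and one of its scales, so agent $i$ makes at most $n_i$ estimates. Given the past, each is a mean of independent variables in $[0,f(\{p\})]$. Every sample takes two oracle calls, on strategies that the agent owns or holds in its table.

By Hoeffding's inequality [15], a mean of $n$ such samples has error exceeding $\delta f(\{p\})$ with probability at most $2e^{-2n\delta^2}$. For the stated sample size, this is at most $\varepsilon/(2Nn_i)$. A union bound over estimates and agents completes the proof. ∎
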